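# Adaptive Root-MUSIC Tracks Colliding Random-Walk Sources of Fluctuating Power at the Minimax Rate, and Batch Root-MUSIC Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how accurately moving sources can be tracked when they are free to collide, so that the covariance matrix has no uniform eigenvalue gap. A uniform linear array of fixed size receives $r\ge2$ Gaussian sources in white noise of fixed power. The directions of arrival (DOA's) follow independent Gaussian random walks of small variance $q$ per snapshot. The source covariance is unknown and may fluctuate between fixed bounds, possibly as a function of the DOA's. The minimax mean square error on the unordered DOA's is shown to be of order $q^{(r+1)/(4r)}$, instead of the classical $q^{1/2}$. Root-MUSIC applied to the LMS subspace algorithm of Xu and Yang, with step size $\sqrt q$, attains this order at all times between $1/q$ and any fixed power of $1/q$. The exact eigendecomposition does not. With any sliding or exponential window of memory at most $1/q$, and even with constant powers, batch root-MUSIC has an error of order at least $q^{1/3}$ for two sources and $q^{1/6}$ for three or more. Every estimator that treats a window of snapshots symmetrically, including batch maximum likelihood, also misses the minimax rate by a power of $q$.

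**Index Terms**—Adaptive/batch MUSIC, crossing sources, minimax rate, subspace tracking, super-resolution.

## I. INTRODUCTION

### Tracking of Close Sources

Stochastic gradient subspace trackers are usually regarded as inexpensive substitutes for the eigenvalue decomposition (EVD) of a windowed sample covariance matrix. Delmas and Cardoso [1] compared the two approaches for the LMS algorithm of Xu [2] and Yang [3], with motionless sources. They found that, at high SNR, neighboring sources affect the variance of adaptive MUSIC only through a geometrical factor, which is not the case for batch MUSIC. They also noted that the adaptive algorithm slows down as two sources approach each other. A stationary analysis cannot tell which effect prevails when the sources move and meet. This paper answers that question, and compares the algorithm with all other estimators.

For motionless close sources, the accuracy of MUSIC was studied in [4]–[6], and minimax super-resolution rates were obtained in [7]. For a regular parameter following a random walk, a step size and a mean square error (MSE) of order $\sqrt q$ are classical [8]. Bienstock *et al.* [9] gave minimax bounds for a drifting principal subspace under an eigenvalue gap. Liu and Ammari [10] derived resolution limits for particles of constant velocity in bounded noise. We know of no earlier result giving the optimal tracking rate through repeated collisions.

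### Model and Algorithm

Fix $n>r\ge2$, $\sigma^2>0$ and $0<\rho_-<1<\rho_+$. For electrical angles $\theta=(\theta_1,\dots,\theta_r)$, put
$$z_k=e^{i\theta_k},\quad e(z)=(1,z,\dots,z^{n-1})^T,\quad e_k=e(z_k),\quad \mathbf E(\theta)=[e_1,\dots,e_r].$$
The vector $\theta(0)$ is uniform on the torus, and
$$\theta(t+1)=\theta(t)+\sqrt q\,\xi_t .$$
The past $\mathcal F_t$ contains $\theta(0)$, the earlier $\xi_s$ and snapshots $x_s$, and the current source covariance $R_s(t)$. Given $\mathcal F_t$, the vector $\xi_t$ is $\mathcal N(0,I_r)$ and is independent of $x_t$, which is zero-mean circular Gaussian with covariance
$$\Sigma_t+\sigma^2I_n,\qquad \Sigma_t=\mathbf E(\theta(t))R_s(t)\mathbf E(\theta(t))^H .$$
A *scenario* is any such process $R_s(t)$ with $\rho_-I\le R_s(t)\le\rho_+I$. The estimator does not know the scenario.

The algorithm is the one analyzed in [1]:
$$W_{t+1}=W_t+\gamma\,(2x_tx_t^H-x_tx_t^HW_tW_t^H-W_tW_t^Hx_tx_t^H)W_t. \tag{1}$$
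We take $\gamma=\sqrt q$ and $W_0=[I_r,0]^T$.

DOA's are extracted by root-MUSIC [11]. For a rank-$r$ orthogonal projector $P$, the zeros of $e(1/\bar z)^H(I-P)e(z)$ come in pairs $(z,1/\bar z)$. The output consists of the arguments of the $r$ pairs closest to the unit circle. The adaptive estimate $\hat\theta(t)$ uses the projector onto the range of $W_t$. The output is arbitrary whenever these rules do not define it.

Errors are measured by
$$\operatorname{dist}(\theta',\theta)=\min_{\text{permutations }\nu}\ \max_k|\theta'_{\nu(k)}-\theta_k|,$$
with differences taken modulo $2\pi$. Let $\Pi$ be the projector onto the signal subspace. The geometrical factors of [1], and their minimum, are
$$\alpha_k=2\,|\Pi^\perp\, de_k/d\theta_k|^2,\qquad \alpha(\theta)=\min_k\alpha_k .$$

### Main Results

Throughout, $q$ is sufficiently small. Positive constants $c,C$ depend on $n,r,\sigma^2,\rho_\pm$ and on fixed exponents, but not on $q$, the time, the DOA's or the scenario. The symbol $\asymp$ denotes equality up to such constants.

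**Theorem 1 (adaptive root-MUSIC):** Fix $\kappa>1$. In every scenario and for $1/q\le t\le q^{-\kappa}$,
$$E\operatorname{dist}^2(\hat\theta(t),\theta(t))\le C\,q^{(r+1)/(4r)}, \tag{2}$$
$$E[\operatorname{dist}^2(\hat\theta(t),\theta(t))\mid\theta(t)]\le C\sqrt q/\alpha(\theta(t)). \tag{3}$$

**Theorem 2 (all estimators):** Let $t\ge1/q$, and consider any estimator of $\theta(t)$ based on $x_0,\dots,x_t$.

(a) In some scenario its MSE is at least $c\,q^{(r+1)/(4r)}$.

(b) There is a constant $\eta>0$ with the following property. Let $\theta^\circ$ have smallest angular separation $\delta>0$, and suppose that $\varepsilon=(\sqrt q/\alpha(\theta^\circ))^{1/2}\le\eta\delta$. In some scenario the conditional MSE, given $\max_k|\theta_k(t)-\theta_k^\circ|\le3\varepsilon$, is at least $c\sqrt q/\alpha(\theta^\circ)$.

**Theorem 3 (batch estimators):** Let $t\ge1/q$.

(a) Let $R_s\equiv I$ and $r\le T\le1/q$. Let $\hat R=\sum_{j=0}^tw_jx_{t-j}x_{t-j}^H$, with $w_j$ proportional to $1_{j<T}$ or to $(1-1/T)^j$. Root-MUSIC applied to the dominant $r$-dimensional eigenspace of $\hat R$ has MSE at least $c\,q^{1/3}$ if $r=2$, and at least $c\,q^{1/6}$ if $r\ge3$.

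(b) For any $T\le t+1$, any estimator that is a symmetric function of the last $T$ snapshots has MSE at least $c\,q^{(r+1)/(5r-1)}$ in some scenario.

*Outline of the Paper:* Section II derives Theorem 1 from a sequence of lemmas. Section III discusses the lower bounds and the comparison with batch estimation. Section IV concludes, and the remaining proofs are gathered in Section V.

## II. PERFORMANCE ANALYSIS OF THE ADAPTIVE ALGORITHM

### A. A Short Review of Divided Differences

For a nonempty $S\subset\{1,\dots,r\}$, let $f[S]$ be the divided difference of a polynomial $f$ at the nodes $z_k$, $k\in S$. It is a polynomial in the nodes. For distinct nodes,
$$f[S]=\sum_{k\in S}f(z_k)\Big/\prod_{l\in S\setminus k}(z_k-z_l). \tag{4}$$
Put $v_S=e[S]$. For any numbering of the sources, let $S_b=\{1,\dots,b\}$ and $\varphi_b(z)=\prod_{l\le b}(z-z_l)$. Newton's formula reads
$$e(z)=\sum_{b=1}^r\varphi_{b-1}(z)\,v_{S_b}+\varphi_r(z)\,e[z_1,\dots,z_r,z]. \tag{5}$$

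The first $b-1$ entries of $v_{S_b}$ vanish, and the next one equals 1. Hence $v_{S_1},\dots,v_{S_a}$ form a uniformly well-conditioned family, which spans the same space as $e_1,\dots,e_a$ when the nodes are distinct. The projector $\Pi_S$ onto the span of $\{e_k:k\in S\}$, and in particular $\Pi$, therefore extends smoothly to the whole torus, collisions included. Since $n>r$, the same triangular structure gives
$$\Pi^\perp e(z)=\varphi_r(z)g(z),\qquad g(z)\ne0, \tag{6}$$
with $g$ continuous in $(z,\theta)$. With $d_{kl}=|z_k-z_l|/4$, it follows that $\alpha_k\asymp\prod_{l\ne k}d_{kl}^2$.

For $0\le\varepsilon\le1/2$, define
$$m_\varepsilon(S)=\min_{k\in S}\prod_{l\in S\setminus k}(d_{kl}+\varepsilon),\qquad \mu_a(\varepsilon)=\max_{|S|=a}m_\varepsilon(S).$$
These quantities are nondecreasing in $\varepsilon$ and nonincreasing in $S$ and $a$. By (4), with $\|\cdot\|$ the Frobenius norm,
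$$m_0(S)\|Z\|\le C\max_{k\in S}|Ze_k|\qquad\text{whenever }Z=Z\Pi_S. \tag{7}$$
Finally, define scales $\varepsilon_a(\theta)$ by $\varepsilon_a\,\mu_a(\varepsilon_a)=\sqrt\gamma$. They satisfy
$$\sqrt\gamma=\varepsilon_1\le\dots\le\varepsilon_r\le\delta_*\stackrel{\rm def}{=}q^{1/(4r)} .$$

### B. Parameterization and Mean Field

When $\Pi W$ has rank $r$, put
$$X=\Pi^\perp W(\Pi W)^{\#},\qquad Y=W^HW-I_r,$$
where $\#$ denotes the pseudoinverse. The range of $W$ is then that of $\Pi+X$. This coordinate is standard in analyses of Oja's algorithm, e.g., [12].

The matrix $W_0^H[v_{S_1},\dots,v_{S_r}]$ is unit triangular, so $K_0=\max_\theta\|X(W_0,\theta)\|^2$ is finite. Let $\tau$ be the first time at which $(W_t,\theta(t))$ leaves the compact set
$$\mathcal K=\{\|Y\|\le1/2,\ \|X\|^2\le K_0+2\}.$$

Fix a terminal time $N$ and *condition on* $\theta(N)=\theta$. Since $\theta(0)$ is uniform, the increments remain independent Gaussian vectors. Unless otherwise stated, $d_{kl}$, $m_\varepsilon$ and $\varepsilon_a$ refer to the terminal value $\theta$. The quantities $e_k$, $v_S$ and $\Pi_S$ refer to $\theta(t)$ when they multiply $X_t$. Put
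$$t_0=\max(0,N-\lfloor1/q\rfloor),\qquad u_t=q(N-t),\qquad B_t=\sqrt q\,(\xi_t+\dots+\xi_{N-1}).$$
We write $\|\cdot\|_p$ for the conditional $L^p$ norm. The symbol $O_t$ denotes any quantity such that $\|O_t1_{t<\tau}\|_p\le C_p$ for all $p$.

**Lemma 1:** We have $Y_t=\gamma O_t$ for $t\le N$. For every $S$ and $t_0\le t<N$, the matrix $Z_t=X_t\Pi_S$ satisfies, on $\{t+1<\tau\}$,
$$Z_{t+1}=Z_t-\gamma X_t\Sigma_t\Pi_S+\gamma\,\Xi_t+\gamma^2u_t^{-1/2}O_t, \tag{8}$$
where $\Xi_t=O_t$ and the $\Xi_t1_{t<\tau}$ are martingale differences.

### C. A Lyapunov Inequality Without a Gap

The damping in (8) degenerates at collisions, but random walks do not stay there. To exploit this, let $\omega(t)=1+u_t/\varepsilon^2$. Write $A_t\prec_\varepsilon a$ if, for every $p$, there is a constant $C_p$ such that
$$\|A_t1_{t<\tau}\|_p\le C_p\,a\,\omega(t)^{C_p},\qquad t_0\le t\le N.$$
Such bounds can be multiplied, by Hölder's inequality. They remain true when the subscript $\varepsilon$ is decreased. Note that $1+|B_t|/\varepsilon\prec_\varepsilon1$.

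**Lemma 2:** (a) Let $N\ge1/q$, $\sqrt\gamma\le\varepsilon\le1/2$ and $\varepsilon\,m_\varepsilon(S)\ge c\sqrt\gamma$. If $|X_t\Pi_S^\perp e_k|\prec_\varepsilon\sqrt\gamma$ for all $k$, then $\|X_t\Pi_S\|\prec_\varepsilon\varepsilon$.

(b) For $N\le q^{-\kappa}$, we have $P(\tau\le N\mid\theta(N))\le q$.

### D. From the Slowest Mode to the Fastest

Lemma 2 will be applied $r$ times, with a numbering of the sources adapted to each scale. Given $\varepsilon$, number the sources greedily, so that source $b$ maximizes $\prod_{l<b}(d_{kl}+\varepsilon)$ among the remaining sources $k$. Call the maximum $\pi_b$, so that $1=\pi_1\ge\dots\ge\pi_r$. This is a regularized version of the Leja ordering [13].

**Lemma 3:** With this numbering, $\pi_b\asymp m_\varepsilon(S_b)\asymp\mu_b(\varepsilon)$. At any configuration within $L\varepsilon$ of $\theta$, where $L\ge1$,
$$v_S=\sum_{b=1}^rc_{S,b}\,v_{S_b},\qquad |c_{S,b}|\le C\min\Big(1,\frac{L^C\pi_b}{m_\varepsilon(S)}\Big). \tag{9}$$

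The central estimate follows. It shows that the true steering vectors remain at distance of order $\sqrt\gamma$ from the tracked subspace, however close the sources are.

**Lemma 4:** For $N\ge1/q$, we have $\|X_N\|=\varepsilon_rO_N$ and $\max_k|X_Ne_k|=\sqrt\gamma\,O_N$.

### E. From the Subspace to the DOA's

For distinct angles, let $(i,j)$ be a closest pair. Let $\zeta(\theta)$ be the largest, over $k\ne j$, of the positive solutions $x$ of
$$x\,(x+d_{kj})\prod_{l\ne k,j}d_{kl}=\sqrt\gamma . \tag{10}$$

**Lemma 5:** Let $\hat\theta$ be the root-MUSIC output for the range of $\Pi(\theta)+X$, where $X=\Pi^\perp X\Pi$. Then:

(a) $\operatorname{dist}(\hat\theta,\theta)\le C\|X\|^{1/r}$ for every $\theta$.

(b) $\operatorname{dist}(\hat\theta,\theta)\le C\|X\|$ if the separations are bounded below by a constant.

(c) $\operatorname{dist}(\hat\theta,\theta)\le C\|X\|+C\big(1+\max_k|Xe_k|/\sqrt\gamma\big)\zeta(\theta)$ if the angles are distinct.

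**Lemma 6:** We have $c\,\varepsilon_r\le\zeta\le C(\gamma/\alpha)^{1/2}$. For uniform $\theta$, $E\zeta^2\le C\delta_*^{r+1}$.

### F. Analysis

*Proof of Theorem 1:* Take $N=t$. Lemmas 4, 5(c) and 6 give $\operatorname{dist}(\hat\theta(N),\theta)=\zeta(\theta)O_N$. The distance is bounded, so Lemma 2(b) yields
$$E[\operatorname{dist}^2\mid\theta(N)=\theta]\le C\zeta(\theta)^2+Cq .$$
Both (2) and (3) now follow from Lemma 6. Q.E.D.

The upper limit on $t$ can be removed by running two copies of (1) and resetting them to $W_0$ in turn, one every $\lceil1/q\rceil$ steps. Theorem 1 then always applies to the older copy.

An informal balance explains the result. When the $r$ sources are spread over an arc of length $\delta$, both $\alpha$ and the eigenvalue gap are of order $\delta^{2r-2}$. The variance found in [1] is of order $\gamma/\alpha$. The memory of the slowest mode is $1/(\gamma\alpha)$, so the squared lag is $q/(\gamma\alpha)$. The two terms depend on the geometry in the same way, and $\gamma=\sqrt q$ balances them at every separation. The slowing down observed in [1] is thus the increase in memory that close sources call for.

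The error reaches $\delta$ at $\delta=\delta_*$. Clusters of that size have probability of order $\delta_*^{r-1}$, which accounts for the MSE $\delta_*^{r+1}$.

## III. FURTHER INVESTIGATIONS

### A. A Limit for All Estimators

Theorem 2 rests on the fact that a small change of powers can hide a displacement. Matching moments in this way is the standard device for static mixtures [14], [15]. Here it is carried out along a random trajectory. Let $M(\phi)=e(e^{i\phi})e(e^{i\phi})^H$. A *rotation* of a configuration adds a common angle to all its entries.

**Lemma 7:** For a sufficiently small constant $\eta>0$, the following holds. Let $\theta^\circ$ have smallest separation $\delta>0$. There is $\beta\in(0,1]^r$, with $\max_k\beta_k=1$, such that for every $\psi$ within $2\eta\delta$ of a rotation of $\theta^\circ$ and every $0<s\le\eta\delta$, some powers $\rho_k^\pm(\psi,s)\in[\rho_-,\rho_+]$ satisfy
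$$\Big\|\sum_k\rho_k^+M(\psi_k+s\beta_k)-\sum_k\rho_k^-M(\psi_k)\Big\|\le Cs\,\alpha(\theta^\circ).$$

The scenarios of Theorem 2 therefore need only uncorrelated sources, and the band $[\rho_-,\rho_+]$ may be arbitrarily narrow. The powers do depend on the DOA's. We claim no optimality when the powers are known to be constant.

### B. Comparison with Batch Estimation

A fixed window must be short to follow separated sources and long to resolve close ones. Theorem 3(b) measures the cost of this conflict.

The batch EVD has two further ways of failing during a collision. With a short window, noise takes over the weakest signal eigenvector. With a long window and $r\ge3$, the smeared track of another source takes it over. In both cases one estimate jumps to a distant direction. The recursion (1) keeps the weak direction in memory, as Lemma 4 shows.

The table gives the exponent $h$ in the bounds $q^h$ on the MSE. A larger exponent is better.

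| Method | $r=2$ | $r=3$ | $r=4$ | $r\to\infty$ |
|---|---|---|---|---|
| Adaptive root-MUSIC (minimax) | 3/8 | 1/3 | 5/16 | 1/4 |
| Symmetric window estimator, worst scenario, at best | 1/3 | 2/7 | 5/19 | 1/5 |
| Batch root-MUSIC, constant powers, at best | 1/3 | 1/6 | 1/6 | 1/6 |

## IV. CONCLUSION

For random-walk sources of fluctuating power, collisions change the optimal tracking MSE from $q^{1/2}$ to $q^{(r+1)/(4r)}$. The LMS subspace algorithm followed by root-MUSIC attains this rate with a single step size. It outperforms the windowed EVD by a power of $q$. These results concern rates as $q\to0$ for a fixed uniform linear array and a fixed noise level. The constants, their dependence on $n$ and on the SNR, and other laws of motion are not addressed.

## V. PROOFS

*Proof of Lemma 1:* Use the filtration $\mathcal G_t=\mathcal F_t\vee\sigma(B_t)$, for which $\theta(N)$ is known at time 0. Given $\mathcal G_t$, the snapshot $x_t$ keeps its law. The increment $\sqrt q\,\xi_t$ has conditional mean $B_t/(N-t)=\gamma^2u_t^{-1/2}O_t$.

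With $y=W^Hx$, the field in (1) is $H=xy^H(I-Y)-Wyy^H$. Hence
$$Y_{t+1}=Y_t-2\gamma(yy^HY_t+Y_tyy^H)+\gamma^2H^HH .$$
For $t<\tau$, we have $E[yy^H\mid\mathcal G_t]\ge(\sigma^2/2)I$. For even $p$, expanding the $p$th power and using Young's inequality gives
$$E[\|Y_{t+1}\|^p\mid\mathcal G_t]\le(1-c\gamma)\|Y_t\|^p+C_p\gamma^{p+1}$$
once $\gamma$ is small in terms of $p$. Since $Y_0=0$, we get $Y_t=\gamma O_t$. For larger $\gamma$ this bound is trivial.

Differentiating $X\Pi W=\Pi^\perp W$ in $W$ gives $dX=(\Pi^\perp-X)\,dW\,(\Pi W)^\#$. Now $(\Pi^\perp-X)W=0$ and $W(\Pi W)^\#=\Pi+X$. The derivative of $X$ in the direction $H$ is therefore
$$(\Pi^\perp-X)xx^H(\Pi+X)+O(\|Y\|\,|x|^2).$$
The first term has conditional mean $-X\Sigma_t$, because $(\Pi^\perp-X)(\Pi+X)=0$ and $\Sigma_t=\Pi\Sigma_t\Pi$.

Extend $X\Pi_S$ from a neighborhood of $\mathcal K$ to a smooth compactly supported function of $(W,\theta)$. Taylor's formula then gives (8), where $\gamma\Xi_t$ collects the centered parts of the first term above and of the term linear in $\xi_t$. Q.E.D.

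*Proof of Lemma 2:* Let $V_t=\|Z_t\|^2$ and $Z_t'=X_t\Pi_S^\perp$. Since $X=Z+Z'$,
$$2\operatorname{Re}\operatorname{Tr}(X\Sigma Z^H)\ge\operatorname{Tr}(Z\Sigma Z^H)-\operatorname{Tr}(Z'\Sigma Z'^H).$$
By (7), the first trace on the right is at least $\lambda_tV_t$, where $\lambda_t=c\,m_0(S)^2$ is evaluated at $\theta(t)$. Since $u_t\ge\gamma^2$, (8) gives, on $\{t+1<\tau\}$,
$$V_{t+1}\le(1-\gamma\lambda_t)V_t+a_t,$$
$$a_t=\Big(C\gamma\max_k|Z_t'e_k|^2+2\gamma\operatorname{Re}\operatorname{Tr}(Z_t^H\Xi_t)+\gamma^2u_t^{-1/2}\sqrt{V_t}\,O_t+\gamma^2O_t\Big)1_{t<\tau}.$$
Fix $s\in[t_0,N]$ and put $\Gamma(t)=\prod_{t\le l<s}(1-\gamma\lambda_l)$. On $\{s<\tau\}$,
$$V_s\le\Gamma(t_0)V_{t_0}+\sum_{t_0\le t<s}\Gamma(t+1)a_t . \tag{11}$$

*Step 1: decay of $\Gamma$.* We claim that, for all $p$ and $A$,
$$\|\Gamma(t)\|_p\le C_{p,A}\,J^{-A},\qquad J=\omega(t)/\omega(s). \tag{12}$$
We may assume that $J$ is large. Then $u=u_t\ge(J-1)(\varepsilon^2+u_s)$. Let $\chi=1/(8r+6)$.

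Follow the walk backward from $N$, measuring time by $u_\cdot$. Inspect it at $K$ times evenly spaced in $(u/2,3u/4]$, up to rounding. Given the previous inspections, the probability that some distance is below $J^{-\chi}\sqrt u$ is at most $C_KJ^{-\chi}$, by the bound on the Gaussian density. Together with Gaussian maximal inequalities, this shows that the following hold outside an event of probability $C_KJ^{-\chi K}$:

- at some inspection, all distances are at least $J^{-\chi}\sqrt u$;
- during the next stretch of length $J^{-3\chi}u$, no source moves by more than $J^{-\chi}\sqrt u/10$;
- $|B_l|\le J^\chi\sqrt u$ for $t\le l\le N$.

On that stretch, each current distance $d'$ satisfies $d'\ge J^{-\chi}\sqrt u/2$ and $d'\ge d-J^\chi\sqrt u$, where $d$ is its terminal value. Thus $d+\varepsilon\le5J^{2\chi}d'$, and $\lambda_l\ge cJ^{-4r\chi}\gamma/\varepsilon^2$. The stretch has about $J^{-3\chi}u/\gamma^2$ steps, so
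$$\sum_l\gamma\lambda_l\ge cJ^{1-(4r+3)\chi}=c\sqrt J .$$
Taking $K$ large proves (12).

*Step 2: summation.* Let $p\ge2$, $v(t)=\|V_t1_{t<\tau}\|_p$ and $L_i=2^i\varepsilon^2\omega(s)$. Split $[t_0,s)$ into the intervals
$$I_i=\{t:L_i\le\varepsilon^2+u_t<2L_i\},\qquad i\ge0 .$$
The weights $\Gamma$ are monotone. By Abel summation, the part of (11) coming from $I_i$ is at most $2\max_{I_i}\Gamma(t+1)$ times the largest absolute partial sum of the $a_t$ over $I_i$. This holds path by path, so $\Gamma$ need not be adapted.

By (12), the first factor has $L^{4p}$ norm at most $C2^{-iA}$. For the second, use Burkholder's and Hölder's inequalities, the bound $\sum_{I_i}\gamma^2u_t^{-1/2}\le C\sqrt{L_i}$, and the hypothesis on $Z'$. Its $L^{4p/3}$ norm is at most
$$C\big(L_i\max_{I_i}v\big)^{1/2}+CL_i\,(2^i\omega(s))^{C'}, \tag{13}$$
where $C'\ge0$ does not depend on $A$.

If $N\ge1/q$, then $u_{t_0}\ge1/2$, and (12) bounds the first term of (11) by $C\varepsilon^2\omega(s)$ in $L^p$. Put $v_*=\max_tv(t)/(\varepsilon^2\omega(t)^{C'+1})$, which is finite. Choosing $A=C'+2$, we obtain $v_*\le C(1+\sqrt{v_*})$. This proves (a).

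*Step 3: exit time.* Take any terminal time $N'\le N$. Apply (11) with $s=N'$, $S=\{1,\dots,r\}$ and $\varepsilon=\varepsilon_r(\theta(N'))$. Here $Z'=0$, and $v\le K_0+2$ in (13). The sum in (11) therefore has $L^p$ norm at most $C_p\delta_*$. The first term is at most $K_0$ if $t_0=0$, and has $L^p$ norm at most $C_p\delta_*$ otherwise.

Consequently, given $\theta(N')$, the event $\{N'<\tau,\ \|X_{N'}\|^2>K_0+1\}$ has probability $O(q^A)$ for every $A$. The same holds given $\theta(N)$, which is conditionally independent of $\mathcal F_{N'}$ given $\theta(N')$.

If $\tau=N'+1$ and this event does not occur, then either $\|Y_{N'}\|>1/4$ or $(W,\theta)$ jumps by at least a constant. Both have probability $O(q^A)$, by Lemma 1 and Gaussian tails. Summing over $N'$ proves (b). Q.E.D.

*Proof of Lemma 3:* The numbers $D_{kl}=d_{kl}+\varepsilon$ satisfy the triangle inequality. Fix $a$, and put $F(b)=\prod_{l\le a,\,l\ne b}D_{bl}$, so that $F(a)=\pi_a$. For $b<a$, let $k\in(b,a]$ be nearest to $b$. Then $D_{kl}\le2D_{bl}$ for $l\in(b,a]$, and $\prod_{l<b}D_{kl}\le\prod_{l<b}D_{bl}$ by the greedy choice. Thus $F(k)\le2^rF(b)$. Iterating gives $m_\varepsilon(S_a)\ge c\pi_a$.

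Next let $|S|=a$. Match each $l\in S_{a-1}$ to a distinct $l'\in S$: first match the elements of $S\cap S_{a-1}$ to themselves, then match each remaining $l$ to the nearest unused element. The element $k$ left over satisfies $k\ge a$ and $D_{kl'}\le2D_{kl}$. Hence $m_\varepsilon(S)\le2^r\pi_a$, which completes the proof of the first assertion.

By (5), $c_{S,b}=\varphi_{b-1}[S]$, evaluated at the perturbed nodes. This is bounded. We prove the other bound in (9) by induction on $|S|$. Let $\Delta$ be the diameter of the perturbed nodes of $S$.

If $\Delta>\varepsilon$, use $f[S]=(f[S\setminus k]-f[S\setminus l])/(z_l-z_k)$ with $|z_l-z_k|=\Delta$. The bound follows because $m_\varepsilon(S)\le CL\Delta\,m_\varepsilon(S\setminus k)$, and likewise for $l$.

If $\Delta\le\varepsilon$, then either $S\subset S_{b-1}$ and $c_{S,b}=0$, or $S$ contains some $k\ge b$. In the latter case, $|\varphi_{b-1}|\le CL^r\pi_b$ on the circle $|z-z_k|=2\varepsilon$. Cauchy's formula gives $|c_{S,b}|\le CL^r\pi_b\,\varepsilon^{1-|S|}$, while $m_\varepsilon(S)\le(CL\varepsilon)^{|S|-1}$. Q.E.D.

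*Proof of Lemma 4:* We show, by downward induction on $a$, that
$$|X_tv_S|\prec_{\varepsilon_a}\varepsilon_a+\sqrt\gamma/m_{\varepsilon_a}(S)\qquad\text{for all }S. \tag{14}$$
For the full set of sources, $\Pi^\perp e_k=0$. Lemma 2(a) therefore gives $\|X_t\|\prec_{\varepsilon_r}\varepsilon_r$. This proves the first assertion of the lemma, and (14) for $a=r$.

Assume (14) for $a+1$. Put $\varepsilon=\varepsilon_a$ and use the greedy numbering at this scale. By monotonicity and Lemma 3,
$$\varepsilon_{a+1}\le\frac{\sqrt\gamma}{\mu_{a+1}(\varepsilon)}\le\frac{C\sqrt\gamma}{\pi_{a+1}},\qquad m_{\varepsilon_{a+1}}(S_b)\ge c\pi_b .$$
Applying the induction hypothesis to $S_1,\dots,S_b$ gives
$$\|X_t\Pi_{S_b}\|\prec_\varepsilon\sqrt\gamma/\pi_b,\qquad b>a. \tag{15}$$

We use (9) with $L=1+|B_t|/\varepsilon$. It gives
$$\Pi_{S_a}^\perp e_k=\sum_{b>a}c_{\{k\},b}\,\Pi_{S_a}^\perp v_{S_b},\qquad |c_{\{k\},b}|\prec_\varepsilon\pi_b .$$
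The vector $\Pi_{S_a}^\perp v_{S_b}$ is bounded and lies in the range of $\Pi_{S_b}$. Hence (15) yields $|X_t\Pi_{S_a}^\perp e_k|\prec_\varepsilon\sqrt\gamma$. Lemma 3 also gives $\varepsilon\,m_\varepsilon(S_a)\ge c\sqrt\gamma$. By Lemma 2(a),
$$\|X_t\Pi_{S_a}\|\prec_\varepsilon\varepsilon .$$
Insert this bound in (9) for $b\le a$, and (15) for $b>a$. The result is (14) for $a$.

The case $a=1$, $S=\{k\}$, $t=N$ is the second assertion. Q.E.D.

*Proof of Lemma 5:* Write $z^*=1/\bar z$. The projector $P$ onto the range of $\Pi+X$ satisfies
$$I-P=(\Pi^\perp-X)^H(I+XX^H)^{-1}(\Pi^\perp-X).$$
By (6), $(\Pi^\perp-X)e(z)=\varphi_r(z)\,[g(z)-Xe(z)/\varphi_r(z)]$. By compactness, $\operatorname{Re}g(z^*)^Hg(z)\ge c$ on a fixed closed annulus $\mathcal A$ around the unit circle, invariant under $z\mapsto z^*$. Suppose that, for a sufficiently small constant $c_0$,
$$\|X\|\le c_0,\qquad |Xe(z)|\le c_0|\varphi_r(z)|\quad\text{for }z\in\mathcal A,\ \min_k|z-z_k|\ge x. \tag{16}$$

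We claim that $\operatorname{dist}(\hat\theta,\theta)\le Cx$. We may assume that $x$ is small, since otherwise this is trivial. For every matrix $sX$, $0\le s\le1$, the root-MUSIC function has no zero in $\mathcal A$ outside the sets $\{|z-z_k|<x\text{ or }|z^*-z_k|<x\}$. By the argument principle, each connected component of their union contains as many pairs of zeros as for $s=0$, namely one pair per source. These are the $r$ selected pairs, and each component has diameter at most $Cx$. This proves the claim.

Part (a) follows from $|\varphi_r(z)|\ge x^r$. Part (b) follows from $|\varphi_r(z)|\ge cx$. For (c), number source $j$ last in (5), and write the first $r-1$ terms in Lagrange form:
$$\frac{|Xe(z)|}{|\varphi_r(z)|}\le\frac{C\|X\|}{x}+C\sum_{k\ne j}\frac{|Xe_k|}{|z-z_k|\,|z-z_j|\prod_{l\ne k,j}d_{kl}} .$$
Since $|z-z_k||z-z_j|\ge c\,x(x+d_{kj})$, condition (16) holds when $x$ is the right side of (c), with $C$ large. Q.E.D.

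*Proof of Lemma 6:* The upper bound on $\zeta$ is immediate from (10). The scale $\varepsilon_r$ is the largest, over $k$, of the solutions of $x\prod_{l\ne k}(x+d_{kl})=\sqrt\gamma$. For $k\ne j$, this solution is at most $\zeta$. For $k=j$, it is at most $C\zeta$, because $d_{jl}\ge d_{il}/2$.

Let $1<s<1+1/(r-1)$. By Markov's inequality, $P(\zeta>x)$ is at most the sum over $(i,j,k)$ of
$$\Big(\frac{\sqrt\gamma}{x}\Big)^{s}E\Big[(x+d_{kj})^{-s}\prod_{l\ne k,j}d_{kl}^{-s}\,1\{d_{ij}\le d_{kl}\}\Big].$$
Integrate first over $\theta_j$. The factors that depend on it contribute at most
$$Cx^{1-s}\min\Big(1,\min_{l\ne k,j}\frac{d_{kl}}x\Big)\le Cx^{1-s}\prod_{l\ne k,j}\min\Big(1,\frac{d_{kl}}x\Big)^{1/(r-1)} .$$
By the choice of $s$, each remaining $\theta_l$ then contributes at most $Cx^{1-s}$. Since $\sqrt\gamma=\delta_*^r$,
$$P(\zeta>x)\le C_s\,x^{r-1}(\delta_*/x)^{rs}.$$
Integrate against $2x\,dx$, taking $s<1+1/r$ for $x\le\delta_*$ and $s>1+1/r$ for $x>\delta_*$. Q.E.D.

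*Proof of Lemma 7:* Cut the circle in the largest gap of $\theta^\circ$, and regard the angles as real numbers. Put
$$A_k=\prod_{l\ne k}(\theta_k^\circ-\theta_l^\circ)^2,\qquad A=\min_kA_k\asymp\alpha(\theta^\circ),\qquad\beta_k=A/A_k .$$
Consider the divided difference of $M$ at the $2r$ real nodes $\psi_k$ and $\psi_k+s\beta_k$. It is bounded, because $M$ has bounded derivatives. By (4), its weights are $(1+O(\eta))/(sA)$ at $\psi_k+s\beta_k$ and $-(1+O(\eta))/(sA)$ at $\psi_k$. Multiply by $sA$ and take $\eta$ small. Q.E.D.

*Proof of Theorem 2:* We use the two-point method [16]. For (b), let $\mathcal C$ be the cube of radius $\varepsilon$ around $\theta^\circ$. For (a), take $\theta_k^\circ=k\delta_*$ and $\varepsilon=\eta\delta_*$, and let $\mathcal C$ be the union of all rotations of that cube. In both cases, $J=\lceil\varepsilon^2/q\rceil$ satisfies
$$J\le t,\qquad qJ\le C\varepsilon^2,\qquad J\varepsilon^2\alpha(\theta^\circ)^2\le C. \tag{17}$$

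Let $s_j$ vanish up to time $t-J$, and then increase linearly to $s_t=\varepsilon$. Define two scenarios. In scenario $-$, put $\psi(j)=\theta(j)$. In scenario $+$, put $\psi(j)=\theta(j)-s_j\beta$. In each, take $R_s(j)=\operatorname{diag}(\rho_k^\pm(\psi(j),s_j))$ when Lemma 7 applies, and $R_s(j)=I$ otherwise. Let $P^\pm$ be the joint laws of $\psi$ and the snapshots.

Let $G$ be the event that $\psi(t-J)\in\mathcal C$ and that $\psi$ then stays within $\varepsilon$ of $\psi(t-J)$ up to time $t$. By (17), $P^-(G)\ge c|\mathcal C|$, where $|\mathcal C|$ is the uniform measure. The likelihood ratio of the two laws of $\psi$ is
$$\exp\Big(-\frac{\varepsilon\,\beta^T(\psi(t)-\psi(t-J))}{qJ}-\frac{\varepsilon^2|\beta|^2}{2qJ}\Big),$$
which is bounded below on $G$.

Given a path in $G$, the snapshots are independent Gaussian vectors with covariances at least $\sigma^2I$. By Lemma 7 and (17), the Kullback divergence between their two laws is at most $C$. The inequality $\int\min(dP,dQ)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ [16, Lemma 2.6] then gives
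$$\int_G\min(dP^+,dP^-)\ge c|\mathcal C| .$$

On $G$, the two targets $\psi(t)$ and $\psi(t)+\varepsilon\beta$ are at distance $\varepsilon$. Hence, in one of the two scenarios,
$$E[\operatorname{dist}^2\,1_G]\ge c\,\varepsilon^2|\mathcal C| . \tag{18}$$
In case (a), $|\mathcal C|\ge c\delta_*^{r-1}$. In case (b), $G$ implies the conditioning event, whose probability is $3^r|\mathcal C|$. Q.E.D.

*Proof of Theorem 3(b):* Put $\delta=q^{1/(5r-1)}$ and $J=\lceil\delta^{2-4r}\rceil$, so that $qJ\asymp\delta^{r+1}$.

If $T\le J$, repeat the proof of Theorem 2(a) with $\theta_k^\circ=k\delta$, $\varepsilon=\eta\delta$ and the constant shift $s_j=\varepsilon$. Retain only the last $J$ snapshots. The path $\psi$ now has the same law in both scenarios, and (17) holds. Thus (18) gives an MSE of at least $c\delta^{r+1}$.

If $T>J$, take $R_s\equiv I$. Reversing time within the window preserves the joint law and leaves the estimator unchanged. The estimator therefore has the same MSE for $\theta(t-T+1)$ as for $\theta(t)$. The function $\sum_kz_k$ is $r$-Lipschitz for $\operatorname{dist}$, so
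$$4\,\mathrm{MSE}\ge E\operatorname{dist}^2(\theta(t),\theta(t-T+1))\ge\frac2r\big(1-e^{-q(T-1)/2}\big)\ge c\delta^{r+1}.$$
Q.E.D.

*Proof of Theorem 3(a):* Normalize $\sum_jw_j=1$. Then $w_j\le(C/T)e^{-j/T}$, and $w_j\ge c/T$ for $j<T$. Let $b_k(j)=\theta_k(t-j)-\theta_k(t)$ be the unwrapped displacements, which are independent of $\theta(t)$. Given the trajectories,
$$\hat R=\sigma^2I+\bar\Sigma+\Omega,\qquad\bar\Sigma=\sum_jw_j\Sigma_{t-j},$$
where $\|\Omega\|\le CT^{-1/2}$ with probability at least $1/2$.

We use the following observation. Let $\Pi'=\Pi(\theta')$, and suppose that
$$\lambda_r(\bar\Sigma)\ge\lambda,\qquad\|\Pi'^\perp\bar\Sigma\Pi'^\perp\|+\|\Omega\|\le\iota\lambda, \tag{19}$$
where $\lambda_r$ is the $r$th largest eigenvalue and $\iota$ is small. Then $\lambda_{r+1}(\bar\Sigma)\le\iota\lambda$. The dominant projector $\bar P$ of $\bar\Sigma$ satisfies $\lambda\bar P\le\bar\Sigma$, so it is within $C\sqrt\iota$ of $\Pi'$. By the Davis–Kahan theorem [17], the dominant projector of $\hat R$ is within $C\|\Omega\|/\lambda$ of $\bar P$. By Lemma 5(a), the estimate is then within $C\iota^{1/(2r)}$ of $\theta'$.

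*Long windows.* Let $\nu$ and $\ell_0$ be small constants, and put $\ell=\min(\ell_0,\sqrt{qT})$. Suppose that $T\ge Kq^{-2/3}$, with $K$ so large that $CT^{-1/2}\le\nu^2\ell^2$. Note that $\ell\ge q^{1/6}$. Put $f_r(j)=\min(j/T,1)$, and $f_k=0$ for $k<r$. The weighted mean and variance of $f_r$ are bounded below. The event
$$\sum_jw_j|b_k(j)-\ell f_k(j)|^4\le\nu^4\ell^4\ \text{ for all }k,\qquad\|\Omega\|\le\nu^2\ell^2 \tag{20}$$
has probability at least $c(\nu,\ell_0)$, whatever $\theta(t)$. Indeed, $1\le qT/\ell^2\le\ell_0^{-2}$. Over a large fixed multiple of $T$ steps, the walks therefore stay within $\nu\ell/2$ of $\ell f_k$ with probability bounded below. Markov's inequality controls the remaining, exponentially weighted, terms.

Let $r=2$, and let the sources be separated by at least 1 at time $t$. Put $\bar\theta=\theta(t)+\sum_jw_jb(j)$. On (20), $\operatorname{dist}(\bar\theta,\theta(t))\ge c\ell$. By Taylor's formula, $\hat R$ is within $C\ell^2$ of the exact covariance at $\bar\theta$, whose eigenvalue gap is bounded below. By Lemma 5(b), the estimate is within $C\ell^2$ of $\bar\theta$. For small $\ell_0$, the MSE is thus at least $c\ell^2\ge cq^{1/3}$.

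Let $r\ge3$. With probability at least $c\nu\ell$, we have $|\theta_1-\theta_2|\le\nu\ell$ at time $t$, while $\theta_2,\dots,\theta_r$ are separated by at least $1/r$. Let $\theta'$ be $\theta(t)$ with $\theta_1$ replaced by a second copy of $\theta_r$. Then $\operatorname{dist}(\theta',\theta(t))\ge c$. On (20), equation (6) gives
$$\|\Pi'^\perp\bar\Sigma\Pi'^\perp\|\le C(\nu^2\ell^2+\ell^4).$$
For a unit vector $v$ in the range of $\Pi'$, put $F(\phi)=v^He(e^{i\phi})$. Then $\sum_{k\ge2}|F(\theta_k)|+|F'(\theta_r)|\ge c$. Taylor's formula and the lower bound on the variance of $f_r$ give
$$(v^H\bar\Sigma v)^{1/2}\ge c\sum_{k\ge2}|F(\theta_k)|+c\ell|F'(\theta_r)|-C(\nu\ell+\ell^2)\ge c\ell .$$
Thus (19) holds with $\iota\le C(\nu^2+\ell_0^2)$. The error exceeds a constant with probability at least $c\ell\ge cq^{1/6}$.

*Short windows.* Let $T<Kq^{-2/3}$. With probability at least $cq^{1/6}$,
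$$|\theta_1(t)-\theta_2(t)|\le q^{1/6},\qquad\sum_jw_j|b(j)|^2\le CqT .$$
Fix such trajectories. Let $\theta'$ be $\theta(t)$ with $\theta_1$ replaced by an angle at distance at least $\pi/r$ from all sources. By (6), $\|\Pi'^\perp\bar\Sigma\Pi'^\perp\|\le C_KT^{-1/2}$.

Let $P$ be the conditional law of the snapshots. Let $Q$ be the law obtained by adding $K'T^{-1/2}\Pi'$ to the covariance of each of the last $T$ snapshots. Then $\mathrm{KL}(Q,P)\le CK'^2$. Under $Q$, condition (19) holds for the modified $\bar\Sigma$ with probability at least $1/2$, with
$$\lambda=cK'T^{-1/2},\qquad\iota\le C_K(1/K'+T^{-1/2}).$$
Choose large constants $K'$ and $T_0$. For $T\ge T_0$, the event $\mathcal E$ that the error exceeds $\pi/(2r)$ has $Q(\mathcal E)\ge1/2$. The entropy inequality $Q(\mathcal E)\log(1/P(\mathcal E))\le\mathrm{KL}(Q,P)+\log2$ gives $P(\mathcal E)\ge c$.

For $r\le T<T_0$, the bound $P(\mathcal E)\ge c$ is direct. With probability bounded below, the last $r$ snapshots are close to a large fixed multiple of an orthonormal basis of the range of $\Pi'$, while the rest of $\hat R$ stays bounded.

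Short windows therefore give an MSE of at least $cq^{1/6}$ for every $r\ge2$. Q.E.D.
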